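\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\HS}{{\rm HS}}

\begin{document}

\title{Learning Boolean Halfspaces with Small Weights \\ in One Round: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Abasi, Abdi and Bshouty proved that a Boolean halfspace on $n$ variables with
weights in $\{0,1,\ldots,t\}$ can be properly learned from $n^{O(t)}$ membership
queries in two rounds, and from $n^{O(t^3)}$ membership queries non-adaptively.

We give a short, self-contained proof of a statement that implies both results:
there is a non-adaptive proper learning algorithm that asks at most $n^{4t+1}$
membership queries and runs in time $n^{O(t)}$.
\end{abstract}

\section{Introduction}
Let $\HS_t$ be the class of {\it Boolean halfspaces} $f=[w\cdot x\ge u]$ on
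$\{0,1\}^n$ with {\it weights} $w_1,\ldots,w_n\in\{0,1,\ldots,t\}$ and an integer
{\it threshold} $u$. A learner who knows $n$ and $t$ has to identify an unknown
$f\in\HS_t$ by {\it membership queries}, each of which reveals $f(a)$ for an
assignment $a$ of the learner's choice. The learner is {\it proper} if it outputs
weights in $\{0,1,\ldots,t\}$ and a threshold that represent $f$. It is
{\it non-adaptive} if it fixes all its queries before seeing any answer.

Abboud et al.~\cite{AAB99} gave an adaptive algorithm with $n^{O(t^5)}$ queries
and a lower bound of $n^{\Omega(t)}$. They also showed that exponentially many
queries are needed once the weight $-1$ is allowed. Abasi, Abdi and
Bshouty~\cite{AAB14} reduced the upper bound to $n^{O(t)}$ with two rounds of
queries, and obtained $n^{O(t^3)}$ with one round. (All comparisons here are with
the arXiv version of their paper.)

In this paper we show that one round of at most $n^{4t+1}$ queries and time
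$n^{O(t)}$ suffice. This contains both results of~\cite{AAB14} and improves the
second. We know of no earlier non-adaptive bound of the form $n^{O(t)}$.

Three ideas are taken from~\cite{AAB14}: to query near a chain from $0^n$ to $1^n$,
to move between assignments by exchanging sets of equal weight, and to order the
variables before enumerating the weights. That paper has separate arguments for
finding the relevant variables, an assignment that meets the threshold exactly,
and the nonsymmetric pairs of variables. To separate two halfspaces
non-adaptively, it looks for one exchange with prescribed effects on both linear
forms. This calls for a two-dimensional zero-sum lemma, which is where the
exponent $t^3$ arises.

Our new step is to use two disjoint exchanges, one for each linear form, at an
extremal assignment where the two halfspaces differ. The effect of an exchange
on the other form then does not matter. The result is a single lemma
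(Lemma~\ref{main}) that serves both to order the variables and to recognize the
target. It uses no minterms and no estimate of the distance to the threshold. Its
only ingredient is a classical pigeonhole argument, which we include.

Section~2 proves this lemma and uses it to order the variables. Section~3 gives
the algorithm.

\section{Definitions and Preliminary Results}
Throughout, $n\ge 2$ and $t\ge 1$. We write $[m]=\{1,\ldots,m\}$,
$[m]_0=\{0,1,\ldots,m\}$ and $w(I)=\sum_{i\in I}w_i$. For $a\in\{0,1\}^n$ and
$S\subseteq[n]$, the assignment $a\oplus S$ is $a$ with the bits in $S$ flipped.
For any vector $x$, the vector $x^{ij}$ is $x$ with entries $i$ and $j$
interchanged.

\subsection{Equal Sums}
The first lemma is a form of Problem A4 of the 1993 Putnam competition. We give
its standard proof~\cite{P93}, allowing zero weights.

\begin{lemma}\label{sums}
Let $w\in[t]_0^n$ and let $I,J\subseteq[n]$ be disjoint sets of size $t$. There is
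a nonempty $S\subseteq I\cup J$ with $w(S\cap I)=w(S\cap J)$.
\end{lemma}
\begin{proof}
By symmetry assume $w(I)\le w(J)$. Let $I_k$ and $J_k$ consist of the first $k$
elements of $I$ and $J$. For $k\in[t]_0$ let $\ell(k)$ be the least $\ell\ge0$ with
$w(J_\ell)\ge w(I_k)$. Then $\ell(k)$ is nondecreasing in $k$. Since no weight
exceeds $t$, the excess $w(J_{\ell(k)})-w(I_k)$ lies in $[t-1]_0$. Hence two
indices $k<k'$ have the same excess, and we take
$S=(I_{k'}\setminus I_k)\cup(J_{\ell(k')}\setminus J_{\ell(k)})$.
\end{proof}

\subsection{Main Lemma}
For $a\in\{0,1\}^n$ let $p(a)$ be the position of the $2t$-th one of $a$ from the
left, with $p(a)=n+1$ if $a$ has fewer than $2t$ ones. Define
$$A=\{a\in\{0,1\}^n : a \mbox{ has fewer than $2t$ zeros after position } p(a)\}.$$
To count $A$, {\it mark} the ones of $a$ up to and including position $p(a)$, and
the zeros after it. This is a bijection between assignments and subsets of $[n]$:
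reading from the left, the marks are the ones until $2t$ marks have been seen, and
the zeros from then on. The members of $A$ are the assignments with fewer than
$4t$ marks. So $A$ can be listed in time $O(n)$ per element, and
\begin{equation}\label{size}
|A|=\sum_{k<4t}\binom{n}{k}\le n^{4t-1}.
\end{equation}

\begin{lemma}\label{main}
If $f,g\in\HS_t$ agree on $A$, then $f\equiv g$.
\end{lemma}
\begin{proof}
Let $w$ and $v$ be weight vectors of $f$ and $g$, and suppose $f\not\equiv g$.
Choose $a$ with $f(a)\ne g(a)$ so that $p(a)$ is as large as possible and, subject
to this, $a$ has as many ones as possible. Since $a\notin A$, it has exactly $2t$
ones in the first $p(a)$ positions and at least $2t$ zeros after them. Split the
positions of these ones into sets $I,I'$ of size $t$, and take disjoint sets
$J,J'$ of size $t$ among the positions of these zeros.

For every nonempty $R\subseteq I\cup I'\cup J\cup J'$, the choice of $a$ gives
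\begin{equation}\label{agree}
f(a\oplus R)=g(a\oplus R).
\end{equation}
Indeed, if $R$ meets $I\cup I'$ then $p(a\oplus R)>p(a)$. Otherwise
$p(a\oplus R)=p(a)$ and $a\oplus R$ has more ones than $a$.

By Lemma~\ref{sums} there are nonempty sets $S\subseteq I\cup J$ and
$T\subseteq I'\cup J'$ with
$$w(S\cap I)=w(S\cap J)\quad\mbox{and}\quad v(T\cap I')=v(T\cap J').$$
They are disjoint, so flipping $S$ preserves $w\cdot x$ both at $x=a$ and at
$x=a\oplus T$. Likewise, flipping $T$ preserves $v\cdot x$ both at $x=a$ and at
$x=a\oplus S$. Alternating these facts with~(\ref{agree}), we get
\begin{align*}
f(a)&=f(a\oplus S)=g(a\oplus S)=g(a\oplus(S\cup T))\\
&=f(a\oplus(S\cup T))=f(a\oplus T)=g(a\oplus T)=g(a),
\end{align*}
a contradiction.
\end{proof}

\subsection{Symmetry and the Order of the Weights}
For $f\in\HS_t$ define a directed graph $G_f$ on $[n]$ as follows. Whenever
$a\in A$ and $f(a)\ne f(a^{ij})$, let $b$ be the one of $a,a^{ij}$ with $f(b)=1$.
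Then $b_i\ne b_j$. Draw the edge $i\to j$ if $b_j=1$, and the edge $j\to i$ if
$b_i=1$.

The next lemma will reduce the number of weight vectors that have to be tried.

\begin{lemma}\label{order}
The graph $G_f$ is acyclic. For every topological order of $G_f$, the function $f$
has a representation with weights in $[t]_0$ that are nondecreasing in that order.
\end{lemma}
\begin{proof}
Take any representation $f=[w\cdot x\ge u]$ with $w\in[t]_0^n$. If $b$ gives the
edge $i\to j$, then $w_j-w_i=w\cdot b-w\cdot b^{ij}>0$. Thus weights increase
along edges, and $G_f$ is acyclic.

Suppose that $i$ precedes $j$ in the topological order but $w_i>w_j$. The order
excludes the edge $j\to i$ and the weights exclude $i\to j$. So $f$ agrees on $A$
with the halfspace $f(x^{ij})=[w^{ij}\cdot x\ge u]$, and by Lemma~\ref{main} the
two are equivalent. We may therefore interchange any two weights that are out of
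order without changing $f$. Finitely many such interchanges sort the weights.
\end{proof}

\section{The Non-adaptive Algorithm}

\begin{theorem}\label{thm}
There is a deterministic non-adaptive algorithm that properly learns $\HS_t$ from
at most $n^{4t+1}$ membership queries in time $n^{O(t)}$.
\end{theorem}
\begin{proof}
Let $f$ be the target. The algorithm has three steps.
\begin{enumerate}
\item Query $a$ and $a^{ij}$ for all $a\in A$ and all $i<j$.
\item Build $G_f$ from the answers and find a topological order.
\item Go through the {\it candidates} $[w\cdot x\ge u]$, where $w\in[t]_0^n$ is
nondecreasing in that order and $u\in[nt+1]_0$. Output one that agrees with $f$
on $A$.
\end{enumerate}
Since $0\le w\cdot x\le nt$, thresholds outside $[nt+1]_0$ give no further
functions. So by Lemma~\ref{order} some candidate is equivalent to $f$, and the
algorithm has an output. By Lemma~\ref{main} the output is equivalent to $f$.

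The queries do not depend on $f$, and by~(\ref{size}) there are at most
$n^2|A|\le n^{4t+1}$ of them. A nondecreasing weight vector is determined by how
often each of $1,\ldots,t$ occurs in it, so there are at most $(n+1)^t(nt+2)$
candidates. Each is tested on $|A|$ assignments, and the total time is $n^{O(t)}$.
\end{proof}

\paragraph{Remark on the running time.}
In~\cite{AAB14} the running time is described as linear in the query complexity.
In Theorem~\ref{thm} both are $n^{O(t)}$. One can also match the exponents and
obtain $O(n\cdot n^{4t+1})$ word operations, the cost of writing down $n^{4t+1}$
queries. Steps 1 and 2 already meet this bound. For Step 3 we borrow the
partial-sum automaton of~\cite{AAB14}.

Given two candidates $g,h$, read an assignment from the left and record the
position, the number of marks so far (which must stay below $4t$), and the two
partial weighted sums. There are $O(n^3t^3)$ such states, and each bit determines
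the next state. A graph search therefore finds $a\in A$ with $g(a)\ne h(a)$, or
shows that there is none, in time $O(n^3t^3)$.

Now pass through the candidates once, holding one of them, $g$, and comparing it
with the next, $h$. Replace $g$ by $h$ only if the search returns an $a$ with
$h(a)=f(a)$. Once a candidate equivalent to $f$ has been processed, the one held
agrees with $f$ on $A$ and is never replaced. The pass takes time
$O((n+1)^tn^4t^4)=O(n^{4t+2})$.

\begin{thebibliography}{9}

\bibitem{AAB14}
H.~Abasi, A.~Z.~Abdi and N.~H.~Bshouty.
Learning Boolean halfspaces with small weights from membership queries.
arXiv:1405.1535, 2014. Also in {\it ALT 2014}, LNAI 8776, pp.~96--110, and in
{\it Theoretical Computer Science}, 2016.

\bibitem{AAB99}
E.~Abboud, N.~Agha, N.~H.~Bshouty, N.~Radwan and F.~Saleh.
Learning threshold functions with small weights using membership queries.
In {\it COLT 1999}, pp.~318--322.

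\bibitem{P93}
William Lowell Putnam Mathematical Competition, 1993, Problem A4.
Solution written up by J.~Scholes,
\url{https://mks.mff.cuni.cz/kalva/putnam/psoln/psol934.html}.

\end{thebibliography}

\end{document}
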